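# EXACT AUXILIARY FUNCTIONS WITH NO THRESHOLD ON THE PARAMETER

Claude

*Autonomous unpublished manuscript*

For a solvable inequality-constrained problem with $C^2$ data, an auxiliary function is constructed that is exact for every positive value of its parameter. No saddle point, compactness or a priori constant is required. One value of the function costs a convex subproblem and an inspection of the data at two points. Except at feasible points where the Mangasarian–Fromovitz condition fails, the function is continuous, and for $C^4$ data its gradient is locally Lipschitz. No continuous function exact for all Mangasarian–Fromovitz problems can be computed from one point. If the feasible set is only assumed to be the closure of the strictly feasible set, finitely many points suffice, but their number cannot be bounded. If only a saddle point is assumed, no finite number suffices.

## 1. Basic notions

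We study the problem

$$f_*=\min_{x\in X}f(x),\qquad X=\{x\in\mathbb E^n\mid g(x)\le0\},\tag{1.1}$$

where $f:\mathbb E^n\to\mathbb E^1$ and $g=[g^1,\dots,g^m]$ are continuous. The solution set $X_*$ is assumed nonempty throughout. We write $L(x,w)=f(x)+\langle w,g(x)\rangle$, $a_+=\max[0,a]$ and $X^0=\{x\mid g(x)<0\}$. An unmarked norm is Euclidean.

**Definition 1** (Yevtushenko and Zhadan [1]). *We call $R(x,y)$ an exact auxiliary function (e.a.f.) on $P\times Y$ if $\operatorname{Arg}\min_{x\in P}R(x,y)=X_*$ for all $y\in Y$.*

Theorem 1 of [1] gives conditions under which $A(f(x),y)+B(g(x))$ is an e.a.f. when $L$ has a saddle point $[x_*,w_*]$. The model case is the function $y^{-1}f+\|g_+\|_\infty$ of Eremin–Zangwill type [2, 3], which is exact for $y>\|w_*\|_1$. In the examples of [1], the sets $Y$ are described through the unknown $w_*$ and often also $f_*$. The authors stress that $Y$ should be as large as possible.

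Later work has weakened the saddle point assumption and has characterized exactness for sufficiently large parameters [4–6]. Differentiable exact penalty functions are known under linear independence assumptions on the constraint gradients [7–9]. In these results the admissible parameters still depend on the problem. Parameter-free reformulations are available if one can project onto $X$ [10]. They are also easily obtained if discontinuity is allowed, by ranking every infeasible point behind every feasible one [11].

Our aim is a continuous, and in fact differentiable, e.a.f. whose set $Y$ is the whole half-line $(0,+\infty)$. To say when this is possible, we specify how the function may use the data.

**Definition 2.** *A procedure computes $R(x)$ by a run that inspects points $z_1=x,z_2,\dots$ and learns the germs of $f$ and $g$ at each. The next point, the decision to stop and the output depend only on $x$ and the germs already seen. The procedure is $N$-point if no run inspects more than $N$ points. It serves a class of problems if, for each problem in the class, all runs stop, $R$ is continuous on $\mathbb E^n$, and $\operatorname{Arg}\min R=X_*$.*

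Any parameter is here fixed as part of the procedure. A germ determines all existing derivatives, so the formulas of [1], with their parameters fixed, are one-point procedures. We consider three hypotheses.

**Condition A** (Mangasarian–Fromovitz). For each $x\in X$ there is a vector $v$ with $\langle\nabla g^i(x),v\rangle<0$ whenever $g^i(x)=0$.

**Condition B** (regularity in the sense of [1]). The set $X$ is the closure of $X^0$.

**Condition C** (saddle point). There are $x_*\in X$ and $w_*\ge0$ with $L(x,w_*)\ge f(x_*)$ for all $x\in\mathbb E^n$.

For problems with $C^\infty$ data and any $n,m\ge1$, the results are as follows.

| Class | Number of points needed to serve it |
|---|---|
| Condition A | exactly two (Theorems 1 and 3) |
| Condition B | finite, but not bounded (Theorem 4) |
| Condition C | no finite number suffices (Theorem 5) |

The main result is Theorem 1. Unlike [1], it requires smooth data, and continuity of its e.a.f. rests on Condition A instead of Condition C. Theorem 5 shows that Condition C alone could not yield a continuous e.a.f. without a threshold.

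The subproblem of Section 2 modifies that of the moving balls method [12]. The optimal value of such a subproblem has been used as a merit function in [13, 14]. Sections 3 and 4 use the resisting oracle technique [15].

For $s=[s_0,\dots,s_m]\ge0$ put $M(s)=(\sum_i1/s_i)^{-1}$, with $M(s)=0$ if some $s_i=0$. This continuous concave function is $\|s\|_{-1}$ in the notation of [1]. It satisfies

$$M(s)\le\min_is_i\le(m+1)M(s),\qquad \sum_i\lambda_is_i\ge\Big(\sum_i\sqrt{\lambda_i}\Big)^2M(s)\quad\forall\lambda\ge0.\tag{1.2}$$

The last inequality follows from the Cauchy–Schwarz inequality. We also use the $C^\infty$ function $\psi$ given by $\psi(u)=e^{-1/u}$ for $u>0$ and $\psi(u)=0$ for $u\le0$.

## 2. Two-point exact auxiliary functions

In this section $f,g\in C^2$. We fix $y>0$ and usually omit it from the notation. Put $g^0=f$, $\delta_0=1$ and $\delta_i=0$ for $i\ge1$. Sums run over $0\le i\le m$ unless otherwise indicated.

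Using the Frobenius norms of the Hessians, define

$$\Lambda(x)^2=\sum_i\|\nabla^2g^i(x)\|_F^2,\qquad\kappa(x)=y\Big[1+\big(16\Lambda(x)^2/y^2-1\big)_+^3\Big].$$

Then $\kappa\ge y$ and $\kappa>2\Lambda$, and $\kappa=y$ wherever $\Lambda\le y/4$. The function $\kappa$ is continuous, and is of class $C^2$ if $f,g\in C^4$.

For $d\in\mathbb E^n$ and $t\in\mathbb E^1$ put

$$\ell_i=g^i(x)+\langle\nabla g^i(x),d\rangle,\qquad s_i=\delta_it-\ell_i,\qquad\omega=\tfrac12\kappa(x)\|d\|^2.$$

We call $[d,t]$ admissible at $x$ if $s\ge0$ and $M(s)\ge\omega$. Consider the convex subproblem

$$V(x)=\inf\{t\mid[d,t]\text{ is admissible at }x\},\tag{2.1}$$

and let $D=\{x\mid V(x)<+\infty\}$.

Let $K$ be the set of Fritz John points. These are the $x\in X$ for which no vector $e$ satisfies $\langle\nabla g^i(x),e\rangle<0$ for $i=0$ and all active $i\ge1$. Let $X_s\subseteq K$ be the set of feasible points at which the requirement of Condition A fails. Both sets are closed, and $K$ contains all local solutions. By Gordan's theorem, each point of $K\setminus X_s$ has a Karush–Kuhn–Tucker (KKT) multiplier.

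**Lemma 1.**

(a) *The function $V$ is lower semicontinuous, and $V\le f$ on $X$. For $x\in D$, problem (2.1) has a unique solution $[d(x),V(x)]$.*

(b) *A pair $[d,t]$ with $d\ne0$ solves (2.1) if and only if $s>0$ and the numbers $p_i=\omega/s_i$ satisfy*

$$\sum_ip_i=1,\qquad\kappa d+\sum_ip_i^2\nabla g^i(x)=0.\tag{2.2}$$

*In this case $\|d\|\le\max_i\|\nabla g^i(x)\|/y$.*

(c) *We have $d(x)=0$ if and only if $x\in K$, and then $V(x)=f(x)$.*

**Proof.** Admissibility is a closed condition on $[x,d,t]$ and implies $t\ge\ell_0+y\|d\|^2/2$. This gives attainment and lower semicontinuity. The pair $[0,t]$ is admissible precisely when $x\in X$ and $t\ge f(x)$, so $V\le f$ on $X$.

Let a solution have $d\ne0$. Then $s_i\ge M(s)\ge\omega>0$. Both $M-\omega$ and its gradient in $d$ must vanish, since otherwise $t$ could be lowered. As $\partial M/\partial s_i=M^2/s_i^2$, we obtain (2.2).

Conversely, suppose that $s>0$ and (2.2) holds. Then $M(s)=\omega=\sum p_i^2s_i$. For any admissible $[d',t']$, with corresponding $s'$ and $\omega'$, (1.2) gives $\sum p_i^2s_i'\ge\omega'$. Subtracting and using (2.2), we find

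$$p_0^2(t'-t)\ge\tfrac12\kappa\|d'-d\|^2.$$

So $[d,t]$ is the only solution. This proves (b), and also uniqueness in (a).

If $x\in X$ and $d(x)\ne0$, then $s>0$ and $V(x)\le f(x)$ show that $e=d(x)$ is a vector of the kind excluded in the definition of $K$. If $x\in X\setminus K$ and $e$ is such a vector, then $[\tau e,f(x)-\tau^2]$ is admissible for small $\tau>0$. Indeed, all $s_i$ exceed a positive multiple of $\tau$, whereas $\omega=O(\tau^2)$. Hence $V(x)<f(x)$ and $d(x)\ne0$. This proves (c). □

The subproblem uses the data at $x$ only. We now check its prediction at a second point. Fix a $C^\infty$ function $\chi:\mathbb E^1\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,+\infty)$. For $x\in D\setminus K$ and $d=d(x)$ put

$$r_i=\frac{g^i(x+d)-\ell_i}{\omega},\qquad\theta(x)=\prod_{i=0}^m\chi(r_i).\tag{2.3}$$

Put $\theta=1$ on $K$ and $\theta=0$ outside $D$. With the convention $e^{-\infty}=0$, the auxiliary function is

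$$R(x,y)=-\theta(x)e^{-V(x)}+B(g(x)),\qquad B(g)=\sum_{i=1}^m(g^i_+)^2.\tag{2.4}$$

It is computed by a two-point procedure, and only the values of $f$ and $g$ are used at the second point.

Let $\zeta(x)$ denote the list consisting of $\kappa(x)$ and all $g^i(x)$, $\nabla g^i(x)$.

**Lemma 2.**

(a) *The set $D\setminus K$ is open. On it, $d$ and $V$ are locally $C^\infty$ functions of $\zeta(x)$.*

(b) *Each $\bar x\in\partial D\setminus X$ has a neighbourhood $U$ on which there are $C^\infty$ functions $\tilde d\ne0$ and $u$ of $\zeta(x)$ such that $D\cap U=\{u>0\}$, and $[d,V]=[\tilde d,1/u]$ on this set.*

(c) *Each $\bar x\in K\setminus X_s$ has a neighbourhood contained in $D$ on which, for some constants $C,c>0$,*

$$\|d(x)\|\le C\|x-\bar x\|,\qquad|V(x)-V(\bar x)|\le C\|x-\bar x\|^2,\tag{2.5}$$

*and $p_0\ge c$ outside $K$.*

**Proof.** (a) Put $a_i=\nabla g^i(x)$ and $Q=\omega\sum1/s_i$. For $d\ne0$ and $s>0$, system (2.2) is equivalent to $Q=1$, $Q_d=0$. We have $Q_t<0$ and

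$$Q_{dd}[e,e]=\sum_i\frac{\kappa}{s_i}\Big\|e+\frac{\langle a_i,e\rangle}{s_i}d\Big\|^2.\tag{2.6}$$

The $i$-th term can vanish for some $e\ne0$ only if $s_i+\langle a_i,d\rangle=0$. This cannot happen for every $i$, because (2.2) gives

$$\sum_i p_i^2(s_i+\langle a_i,d\rangle)=\omega-2\omega\ne0.$$

Thus $Q_{dd}$ is positive definite. Since $Q_d=0$, the Jacobian of $[Q_d,Q]$ with respect to $[d,t]$ is block triangular and nonsingular. Now apply the implicit function theorem with parameter $\zeta$, and then Lemma 1(b).

(b) By (a), $\bar x\notin D$. Lower semicontinuity therefore gives $V(x)\to+\infty$ as $x\to\bar x$. Choose $j\ge1$ with $g^j(\bar x)>0$. The substitution $u=1/t$ turns $Q$ into

$$\tilde Q=\omega\Big[\frac{u}{1-u\ell_0}+\sum_{i\ge1}\frac1{s_i}\Big],$$

which is smooth across $u=0$.

The vectors $d(x)$ are bounded near $\bar x$ by Lemma 1(b). Let $\bar d$ be a limit point as $x\to\bar x$ in $D$. Since $\ell_j\le0$, we have $\bar d\ne0$, so $s_i\ge\omega>0$ for $i\ge1$ in the limit. Moreover, $\tilde Q=1$ and $\tilde Q_d=0$ at $[\bar x,\bar d,0]$.

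At $x=\bar x$ and $u=0$, the Hessian $\tilde Q_{dd}$ is (2.6) without the term $i=0$. It is positive definite throughout the convex set $\{d\mid s_i>0,\ i\ge1\}$, because $s_j+\langle a_j,d\rangle=-g^j(\bar x)\ne0$. So $\bar d$ is the only critical point in this set, and $d(x)\to\bar d$.

Also $\tilde Q_u=\omega>0$ at $[\bar x,\bar d,0]$. The implicit function theorem gives a locally unique solution $[\tilde d,u]$ of $\tilde Q=1$, $\tilde Q_d=0$. If $x$ is close to $\bar x$ and $u(x)>0$, then $[\tilde d,1/u]$ solves (2.1) by Lemma 1(b). If $x\in D$ is close to $\bar x$, local uniqueness gives $[\tilde d,u]=[d,1/V]$, and hence $u(x)>0$.

(c) Choose $v$ with $\langle\nabla g^i(\bar x),v\rangle\le-1$ for the active constraints. Put $\rho=\|x-\bar x\|$ and try $d=\bar x-x+\beta\rho^2v$, with $\beta>0$. For small $\rho$ we have $\|d\|\le2\rho$ and

$$\ell_i\le g^i(\bar x)+C_1\rho^2+\beta\rho^2\langle\nabla g^i(x),v\rangle,\qquad(m+1)\omega\le C_2\rho^2,$$

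where $C_1,C_2$ do not depend on $\beta$. Take $\beta=2(C_1+C_2)$ and $t=\ell_0+C_2\rho^2$. For small $\rho$, all $s_i\ge C_2\rho^2$, so the pair is admissible by (1.2). Therefore $V(x)\le f(\bar x)+C_3\rho^2$.

Let $w$ be a KKT multiplier at $\bar x$. At $d=d(x)$, the inequalities $s_0\ge\omega$ and $s_i\ge0$ give

$$V(x)\ge L(x,w)+\langle\nabla_xL(x,w),d\rangle+\omega\ge f(\bar x)-C_4\rho^2-C_4\rho\|d\|+\tfrac12y\|d\|^2.$$

These two bounds imply (2.5).

Finally, suppose that $p_0\to0$ along a sequence $x_k\to\bar x$ with $x_k\notin K$. We may assume that $p\to\bar p$. Since $p_is_i=\omega\to0$, the vector $\bar p$ is supported on the constraints active at $\bar x$. By (2.2), $\sum\bar p_i=1$ and $\sum\bar p_i^2\nabla g^i(\bar x)=0$. Taking the scalar product with $v$ gives a contradiction. □

**Lemma 3.** *Let $f,g\in C^4$. On $D\setminus K$,*

$$p_0^2\nabla V=\Big(\sum_ip_i^2\nabla^2g^i-\kappa I\Big)d+\tfrac12\|d\|^2\nabla\kappa.\tag{2.7}$$

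*Near each $\bar x\in K\setminus X_s$, the function $V$ has a Lipschitz gradient, which vanishes on $K$.*

**Proof.** By Lemma 2(a), $V\in C^2(D\setminus K)$. Fix $x\in D\setminus K$ and a unit vector $e$, and put $d=d(x)$ and $x_\tau=x+\tau e$. Let $G(\tau)$ be the value of $M(s)-\omega$ at $x_\tau$ for the pair $[d-\tau e,V(x_\tau)]$.

For small $|\tau|$ we have $s>0$. Also $G(\tau)\le0$, since otherwise some $t<V(x_\tau)$ would be admissible. As $G(0)=0$, it follows that $G'(0)=0$ and $G''(0)\le0$. Denoting derivatives in $\tau$ at zero by primes, we have

$$s_i'=\delta_iV'-\langle\nabla^2g^i\,d,e\rangle,\qquad\omega'=\tfrac12\|d\|^2\langle\nabla\kappa,e\rangle-\kappa\langle d,e\rangle.$$

The equation $G'(0)=\sum p_i^2s_i'-\omega'=0$ is (2.7).

Now let $x\notin K$ vary near $\bar x$, so that $p_0\ge c$. Uniformly in $x$ and $e$,

$$s_i'=O(\|d\|),\qquad s_i''=\delta_iV''+O(1),\qquad\omega''=O(1).$$

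The second differential of $M$ at $s$ satisfies

$$M_{ss}[s',s']=\frac2\omega\Big[\Big(\sum_ip_i^2s_i'\Big)^2-\sum_ip_i^3(s_i')^2\Big]\ge-\frac2\omega\max_i(s_i')^2.$$

The last quantity is bounded, because $\omega\ge y\|d\|^2/2$. Thus $0\ge G''(0)\ge p_0^2V''-O(1)$, and $\nabla^2V$ is uniformly bounded above.

For a lower bound, freeze $p$ at its value at $x$ and put $w^i=p_i^2/p_0^2$. Apply (1.2) with $\lambda=[1,w]$ to an admissible pair at another point $z$, and minimize over $d$. This gives

$$V(z)\ge L(z,w)-\frac{p_0^2}{2\kappa(z)}\|\nabla_xL(z,w)\|^2.$$

By (2.2), equality holds at $z=x$. The right-hand side has a uniformly bounded Hessian, since $w$ is bounded. Hence $\nabla^2V$ is also uniformly bounded below.

Take a small ball about $\bar x$ that misses $X_s$. Lemma 2(c) applies at each point of $K$ in this ball. Together with (2.7), it shows that $\nabla V$ exists, vanishes and is continuous at these points.

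On a segment that misses $K$, the Hessian bound gives the Lipschitz estimate. On a segment that meets $K$, apply that bound before its first point in $K$ and after its last one. The gradient is zero at both of these points, so the same estimate follows. □

**Theorem 1.** *Let $f,g\in C^2$. Then (2.4) is an e.a.f. for problem (1.1) on $\mathbb E^n\times(0,+\infty)$, with minimum value $-e^{-f_*}$. For every $y>0$, the function $R(\cdot,y)$ is continuous on $\mathbb E^n\setminus X_s$. If $f,g\in C^4$, it has a locally Lipschitz gradient there. In particular, under Condition A these properties hold on the whole space.*

**Proof.** If $\theta(x)=0$, then $R(x,y)\ge0>-e^{-f_*}$.

If $x\notin K$ and $\theta(x)>0$, then all $r_i<1$, so

$$g^i(x+d)<\ell_i+\omega\le\ell_i+s_i=\delta_iV(x).\tag{2.8}$$

Thus $x+d$ is feasible and $f_*\le f(x+d)<V(x)$. Again $R(x,y)>-e^{-f_*}$.

If $x\in K$, then $x$ is feasible and $R(x,y)=-e^{-f(x)}$. Since $X_*\subseteq K$, exactness follows.

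The term $B(g(x))$ has a locally Lipschitz gradient, so it remains to examine $\theta e^{-V}$. Outside the closure of $D$ it is zero. On $D\setminus K$ we use Lemma 2(a). Near a point of $\partial D\setminus X$, Lemma 2(b) gives $\theta e^{-V}=\tilde\theta\,\psi(u)$, where $\tilde\theta$ is defined by (2.3) with $\tilde d$ in place of $d$. In all three cases the function is continuous for $C^2$ data and of class $C^2$ for $C^4$ data.

The only remaining points outside $X_s$ are the points $\bar x\in K\setminus X_s$. By Taylor's formula,

$$r_i\le\frac1{\kappa(x)}\max_{0\le\tau\le1}\Lambda(x+\tau d).\tag{2.9}$$

As $x\to\bar x$, (2.5) shows that the right-hand side tends to $\Lambda(\bar x)/\kappa(\bar x)<1/2$. Hence $\theta\equiv1$ near $\bar x$, and Lemmas 2(c) and 3 complete the proof. □

Exactness on $\mathbb E^n$ implies exactness on every set $P\supseteq X_*$. We give two examples, both satisfying Condition A.

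First let $f=x^5$ and $g=x^2-1$. There is no saddle point, $y^{-1}f+g_+$ is unbounded below for every $y>0$, and $f''$ is unbounded.

Next, in the plane, let

$$f=-x_1,\qquad g=[\varepsilon x_1+x_2,\ \varepsilon x_1-x_2,\ \varepsilon x_1],\qquad\varepsilon>0.$$

The active gradients at the solution are dependent, and $y^{-1}f+\|g_+\|_\infty$ is exact only for $y>1/\varepsilon$.

In both examples, (2.4) is exact and has a locally Lipschitz gradient for all $y>0$. We now turn to the stationary points of (2.4).

**Theorem 2.** *Let $f,g\in C^4$ and let Condition A hold, so that $K$ is the set of KKT points.*

(a) *For every $y>0$, the stationary points of $R(\cdot,y)$ in some neighbourhood of $K$ are exactly the points of $K$. Such a point is a local minimizer of $R(\cdot,y)$ if and only if it is a local solution of (1.1).*

(b) *Let $\Omega$ be bounded, and let $y$ exceed the suprema of $4\Lambda$ and of all $\|\nabla g^i\|$ over the $2$-neighbourhood of $\Omega$. Then the stationary points of $R(\cdot,y)$ in $\Omega$ are exactly the KKT points and the infeasible stationary points of $B(g(x))$ in $\Omega$.*

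**Proof.** Let $x\in D\setminus K$. Since $\ell_i<0$ for $i\ge1$, the derivative of $B(g(x))$ along $d$ is at most $-2B(g(x))$. By (2.7),

$$p_0^2\langle\nabla V,d\rangle\le(\Lambda-\kappa)\|d\|^2+\tfrac12\|\nabla\kappa\|\,\|d\|^3.$$

Hence $\langle\nabla R,d\rangle<0$ provided that $\theta\equiv1$ near $x$ and $\|\nabla\kappa\|\,\|d\|\le\kappa$.

(a) Both provisos hold near $K$, and $\nabla R=0$ on $K$ by Lemma 3. If $\bar x$ is a local solution, then (2.5) and (2.8) give $V(x)\ge f(x+d(x))\ge f(\bar x)$ near $\bar x$. So $\bar x$ is a local minimizer of $R$. The converse follows because $R=-e^{-V}\le-e^{-f}$ at feasible points near $\bar x\in K$, with equality at $\bar x$.

(b) In the $1$-neighbourhood of $\Omega$ we have $\kappa=y$. On its intersection with $D$ we have $\|d\|\le1$, and hence $\theta=1$ by (2.9). So neither $R$ nor $B(g(x))$ has an infeasible stationary point there, and $R$ has no stationary point there outside $K$. Outside $D$, the nonnegative differentiable function $\theta e^{-V}$ vanishes, and so does its gradient. At such points $\nabla R$ equals the gradient of $B(g(x))$. □

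## 3. One-point auxiliary functions

For the negative results it is enough to take $n=m=1$. Indeed, a problem in one variable can be regarded as one in $n$ variables, with further constraints $g^i\equiv-1$. This preserves each of Conditions A, B and C. Restricting $R$ to the first coordinate axis then gives a procedure in one variable that inspects no more points.

**Theorem 3.** *No one-point procedure serves the class of problems with $C^\infty$ data that satisfy both Conditions A and C.*

**Proof.** Suppose that one does. We use three objective functions $f_1,f_2,f_3$ with the same constraint $g=x^2-1$, which satisfies Condition A. Each $f_k$ is obtained from the stated requirements by a partition of unity, and $R_k$ denotes the corresponding output.

Choose $f_1\ge-x$ with $f_1=-x$ on $[1/2,+\infty)$ and $f_1=1$ near $0$. Then $f_1+g/2\ge-1$, so $[1,1/2]$ is a saddle point and $R_1(1)<R_1(0)$. By continuity, there is an $a>1$ with $R_1(a)<R_1(0)$. Fix $W>0$ so large that $2-Wg(a)<-a$.

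Choose $f_2\ge1$ with $f_2=1$ near $0$ and $f_2=2+2W(x+1)$ near $-1$. Then $[0,0]$ is a saddle point, and $R_2(0)<R_2(-1)$.

Choose $f_3\ge2-Wg$ with $f_3=f_2$ near $-1$ and $f_3=f_1$ near $a$. This is possible by the choice of $W$ and the identity

$$2+2W(x+1)-(2-Wg)=W(x+1)^2.$$

Then $[-1,W]$ is a saddle point. Since $a$ is infeasible, $R_3(-1)<R_3(a)$.

Equal germs give equal outputs. Therefore

$$R_1(a)<R_1(0)=R_2(0)<R_2(-1)=R_3(-1)<R_3(a)=R_1(a),$$

which is impossible. □

Thus no value of $y$ works for the whole class in any continuous formula built from $f$, $g$ and their derivatives at $x$. The second point in (2.3) cannot be dispensed with.

## 4. Exact auxiliary functions for degenerate constraints

We first show that the zero of a smooth function can be concealed from a procedure. Put $J=(-1/2,1/2)$.

**Lemma 4.** *Fix a procedure and $C^\infty$ functions $f(x)$ and $\Phi(x,t)$ of scalar arguments. There is a $C^\infty$ function $h$, with $h(x)=x$ outside $J$ and $1/2\le h'\le3/2$, that has the following property. For the data $f$ and $g(x)=\Phi(x,h(x))$, no run started at a rational point inspects the zero $\xi$ of $h$.*

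**Proof.** Arrange the steps of all runs with rational starting points in one sequence, preserving the order within each run. Steps of runs that have already stopped are skipped.

We construct functions $h_j$ with zeros $\xi_j$, and increasing closed sets $F_j$ with $\xi_j\notin F_j$. Start with $h_0(x)=x$ and $F_0=\mathbb E^1\setminus J$. Let $q$ be the point requested at stage $j\ge1$.

If $q\ne\xi_{j-1}$, put $h_j=h_{j-1}$. Otherwise add to $h_{j-1}$ a smooth function that is supported outside $F_{j-1}$, is nonzero at $q$, and has $C^j$-norm at most $2^{-j-2}$. In either case $\xi_j\notin F_{j-1}\cup\{q\}$. Answer the request using $h_j$. Obtain $F_j$ by adding to $F_{j-1}$ a closed neighbourhood of $q$ that misses $\xi_j$.

The functions $h_j$ converge with all derivatives to a function $h$ with the required bounds on $h'$. Since $h=h_j$ on $F_j$, all the answers given are correct for $h$, and its zero lies in none of the sets $F_j$. □

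In the rest of this section, fix a $C^\infty$ function $f_0$ with $0\le f_0\le1$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,+\infty)$.

**Theorem 4.** *There is a procedure, using function values only, that serves all problems with continuous data satisfying Condition B. For no $N$ does an $N$-point procedure serve all such problems with $C^\infty$ data.*

**Proof.** Let $u_1,u_2,\dots$ be a fixed dense sequence in $\mathbb E^n$. For an integer $k\ge0$, let $\varphi(k)$ be the least of the number $0$ and the numbers $-e^{-f(u_j)}$ with $j\le k$ and $u_j\in X$. Extend $\varphi$ to $[0,+\infty)$ by linear interpolation. Then $\varphi\ge-e^{-f_*}$, and Condition B gives $\varphi(\tau)\to-e^{-f_*}$ as $\tau\to+\infty$.

With $b=B(g(x))$, put

$$R(x)=\begin{cases}-e^{-f(x)},&b=0,\\ \max[-e^{-f(x)},\varphi(1/b)]+b,&b>0.\end{cases}$$

Each value requires finitely many points. Outside $X$ we have $R>-e^{-f_*}$, so $R$ is exact. It is continuous at each $\bar x\in X$ because $-e^{-f_*}\le-e^{-f(\bar x)}$, and continuity elsewhere is clear.

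Now suppose that an $N$-point procedure serves the smooth problems. Apply Lemma 4 to $f_0$ and

$$g_0(x)=(x-1)(x-3)\,\psi(h(x)^2).$$

The function $g_0$ is positive on $J\setminus\{\xi\}$ and flat at $\xi$.

For all $k$ so large that $[\xi+2^{-k-1},\xi+2^{-k}]\subset J$, divide this interval into $2N+1$ equal parts, with interiors $J_{ki}$. Let $\varepsilon_k$ be the maximum of $g_0$ on the whole interval. Let $\beta_{ki}\ge0$ be an affine copy of a fixed smooth bump function, with maximum $1$ and compact support in $J_{ki}$.

By Sard's theorem, choose $\lambda_{ki}\in(\varepsilon_k,2\varepsilon_k)$ so that $1/\lambda_{ki}$ is a regular value of $\beta_{ki}/g_0$ on $J_{ki}$. Put

$$g_i=g_0-\sum_k\lambda_{ki}\beta_{ki},\qquad i=1,\dots,2N+1.$$

These functions are smooth, since $\varepsilon_k$ decreases faster than any power of $2^{-k}$. All zeros of $g_i$ other than $\xi$ are simple, and $g_i$ takes negative values in each $J_{ki}$. Hence $g_i$ satisfies Condition B. Its feasible set lies in $Z_i\cup[1,3]$, where

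$$Z_i=\{\xi\}\cup\bigcup_k\operatorname{supp}\beta_{ki}$$

is a compact subset of $J$.

Take rational numbers $a_j\to\xi$. For the data $[f_0,g_0]$, the runs from $a_j$ and from $2$ together inspect a set $S_j$ of at most $2N$ points, none of them equal to $\xi$. So $S_j$ misses at least one of the sets $Z_i$. Fix an $i$ for which this happens for infinitely many $j$. For these $j$, both runs are unchanged when $g_0$ is replaced by $g_i$.

For the problem $[f_0,g_i]$, the point $\xi$ is a solution and $2$ is not. By continuity, $R(a_j)<R(2)$ for one of the chosen $j$. Add to $f_0$ a smooth function that equals $1$ on $Z_i$ and vanishes outside $J$ and near $S_j$. The new objective is identically $1$ on the feasible set, so $2$ is now a solution. Yet $R(a_j)$ and $R(2)$ have not changed, which contradicts exactness. □

The procedure in the first part of this proof is a global search. It serves only to locate the limit of what is possible. Under the hypothesis of [1], even a search of this kind fails.

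**Theorem 5.** *No procedure serves the class of problems with $C^\infty$ data satisfying Condition C.*

**Proof.** Suppose that one does, and apply Lemma 4 to $f_0$ and $g(x)=(x-2)^2h(x)^2$. Here $X=\{\xi,2\}$, and $[\xi,0]$ is a saddle point. Thus $R(\xi)<R(2)$, and $R(a)<R(2)$ for some rational $a$. The runs from $a$ and from $2$ inspect a finite set $S$ that does not contain $\xi$.

Let $\beta\ge0$ be smooth, supported in $J\setminus S$ and equal to $1$ near $\xi$. Put $\tilde f=f_0+\beta$. Then $\tilde f\ge0$ everywhere and $\tilde f=1$ on a neighbourhood of $X$. Outside this neighbourhood, $g\ge\varepsilon$ for some $\varepsilon>0$. Hence $\tilde f+g/\varepsilon\ge1$ everywhere.

So $[2,1/\varepsilon]$ is a saddle point of the new problem, and $2$ is a solution. The two runs are unchanged, so we still have $R(a)<R(2)$. This contradicts exactness. □

The same argument applies to $g=[(x-2)h,\,-(x-2)h]$, with the verification of Condition C omitted. Consequently, no procedure serves all smooth problems with a single equality constraint, even when its zeros are required to be simple.

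Finally, Theorem 1 concerns global minimizers. For small $y$, the function (2.4) may have additional stationary points away from $K$. Theorem 2(b) gives a value of $y$ beyond which only the KKT points and the infeasible stationary points of $B(g(x))$ remain in a given bounded set. Changing $y$ for this purpose never changes the set of global minimizers.
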